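# The worst-case sparsity threshold of the incomplete Hessian Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract** The incomplete Hessian Newton method (IHN) of Xie and Ni replaces a Hessian matrix $H$ by the matrix $M$ that keeps only the entries in a fixed sparse pattern. This paper determines, up to absolute constants, how many entries the best pattern can discard in the worst case over strictly convex quadratic functions. Let the order $n$ and the condition number $\kappa$ be large, and let $H$ have on average at least $d$ nonzero off-diagonal entries per row, where $1\le d\le 0.99n$. Suppose that at least a fraction $\varepsilon\in(0,1/2]$ of these entries is to be discarded, and set $z=\kappa\sqrt{\varepsilon+1/d}$. When $z$ is below a constant, IHN with the best pattern and an exact line search has a worst-case rate of convergence of order $z$. When $z$ is above another constant, there is an $H$ for which every such pattern gives either an $M$ that is not positive definite or a rate $1-O(1/\kappa)$, as for steepest descent. If $\kappa$ exceeds a constant multiple of $\sqrt n$, this can happen as soon as any nonzero entry is discarded, even though more than 99% of the entries of $H$ are nonzero. The jump disappears when the diagonal of $M$ may be modified: the best condition number of $M^{-1}H$ is then of order $1+z$ in the worst case.

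**Keywords** Unconstrained minimization · Incomplete Hessian matrix · Rate of convergence · Lower bound · Matrix sparsification

## 1 Introduction

Let $f$ be a smooth function on $R^n$ whose Hessian matrix $H$ is positive definite near a minimum point $x^*$, but is too expensive to be evaluated and stored in full. Xie and Ni [16] proposed to find $x^*$ by the incomplete Hessian Newton method (IHN). One selects a sparse pattern, sets the entries of $H$ outside the pattern to zero, and uses the resulting matrix $M$ in the Newton equation. Assuming that $M$ is positive definite, they proved that IHN with unit steps converges Q-linearly if the spectral radius of $M^{-1}H$ at $x^*$ is less than two.

In their experiments on a chemical database, IHN slowed down gradually as the pattern became sparser. The Newton method took 53 iterations. IHN took 68, 105 and 279 iterations with about 44%, 24% and 1% of the entries, while the steepest descent method (SD) took 7184. Their theory requires a properly selected pattern, and does not say when one exists. One may hope for a stronger theorem, stating that every positive definite Hessian has a pattern that saves a fixed part of the entries and keeps IHN much faster than SD.

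Several earlier results bear on this question. Guillot and Rajaratnam [10] showed that the only patterns preserving the positive definiteness of all matrices are block diagonal up to a permutation. There the bad matrix is chosen after the pattern. The classical results on optimal diagonal and block diagonal preconditioners [8, 9] also fix the pattern first. Entrywise sparsification [1] lets the pattern depend on the matrix, and the closest lower bounds known to us are those of Braverman et al. [7] and Bhattacharjee et al. [6]. They show that many entries are needed to make $\|H-M\|$ a small multiple of $\|H\|$. Such bounds do not settle the question, because $M^{-1}H$ can be well conditioned when $\|H-M\|$ is comparable to $\|H\|$.

In this paper, we show that the stronger theorem is false, and we find what can be proved in its place. We work with strictly convex quadratic functions and denote by $\kappa$ the condition number of $H$. For large $n$ we construct one matrix $H$, with more than 99% nonzero entries, that is bad for all patterns at once. If a pattern discards more than a fraction $C/\kappa^2$ of the nonzero off-diagonal entries, then either $M$ is not positive definite or $M^{-1}H$ has condition number at least $c\kappa$. Here $c$ and $C$ are absolute constants. In the second case, IHN with an exact line search needs, from a worst initial point, at least a constant multiple of the worst-case number of SD iterations. If $\kappa\ge C\sqrt n$, the conclusion holds for every pattern with $M\ne H$.

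Both thresholds have the right order. If $\kappa\le c\sqrt n$, every positive definite matrix of this density has a pattern that discards a fraction $c/\kappa^2$ and gives a rate of at most $1/2$. Thus the worst-case rate jumps from $1/2$ to $1-O(1/\kappa)$ while the discarded fraction changes by a constant factor. We obtain the corresponding result for sparser Hessians as well. We also find the order of the best worst-case condition number when the diagonal of $M$ may be changed, as in modified Newton methods [13] and diagonally compensated reduction [3]. In that case there is no jump.

The lower bounds are our main contribution. The upper bounds are short consequences of a theorem of Kyng, Luh and Song [11], which strengthens the solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [12].

The paper has four further sections. Section 2 recalls IHN and its rate of convergence. We construct the Hessian matrices in Sect. 3 and prove the lower bounds in Sect. 4. Section 5 gives the matching patterns and collects the results in Theorem 4.

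## 2 The IHN method

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. The notation $X\preceq Y$ means that $Y-X$ is positive semidefinite. We denote by $X_{TT}$ the principal submatrix of $X$ on an index set $T$, and by $\nu(X)$ the number of nonzero off-diagonal entries of $X$.

Let $H=(h_{ij})$ be symmetric, positive definite and not diagonal, and let
$$f(x)=\tfrac12(x-x^*)^TH(x-x^*).$$

**Definition 1** A sparse pattern is a symmetric set $P$ of index pairs that contains every $(i,i)$. Its *incomplete Hessian* $M=(m_{ij})$ has $m_{ij}=h_{ij}$ for $(i,j)\in P$ and $m_{ij}=0$ otherwise. A *modified incomplete Hessian* is an incomplete Hessian plus any diagonal matrix, possibly zero. In both cases the *discarded fraction* is
$$\varepsilon(M)=\nu(H-M)/\nu(H).$$

With a positive definite $M$ and step lengths $\alpha_k$, the IHN iterates are
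$$x_{k+1}=x_k-\alpha_kM^{-1}\nabla f(x_k),\qquad k=0,1,2,\dots.$$

**Definition 2** If $M$ is positive definite, set
$$K(M)=\frac{\lambda_{\max}(M^{-1}H)}{\lambda_{\min}(M^{-1}H)},\qquad r(M)=\frac{K(M)-1}{K(M)+1}.$$
Otherwise set $K(M)=\infty$.

We call $r(M)$ the rate of convergence of IHN. Indeed, IHN is SD in the variables $M^{1/2}x$. With an exact line search, which here satisfies the Wolfe conditions of [16], the classical estimate for SD [13, Theorem 3.3] gives
$$\|H^{1/2}(x_k-x^*)\|\le r(M)^k\,\|H^{1/2}(x_0-x^*)\|.\tag{1}$$
Equality holds for all $k$ if $M^{-1/2}\nabla f(x_0)$ is the sum of orthonormal eigenvectors belonging to the two extreme eigenvalues of $M^{-1/2}HM^{-1/2}$. A constant step length does no better, since $\rho(I-\alpha M^{-1}H)\ge r(M)$ for all $\alpha$. In particular, lower bounds on $r(M)$ apply to the unit steps analyzed in [16]. SD itself corresponds to $K(I)=\kappa$.

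## 3 The construction of the Hessian matrices

Our Hessians have the form $G+\mu I$, where $G$ is positive semidefinite and has a large null space. We need two properties. The range of $G$ must be far from all sparse vectors, and no nonzero entry of $G$ may be much smaller than $n^{-1/2}$. A random choice gives the first property, and a correction procedure gives the second.

Fix $t=101$, so that constants depending on $t$ are absolute. Let $n=ts$, and partition $n\times n$ matrices into $t\times t$ blocks of order $s$. A position outside the diagonal blocks is called a *cross position*. For orthogonal $s\times s$ matrices $O_1,\dots,O_t$, set
$$B=(O_1,\dots,O_t),\qquad A=B^TB=I+R.$$
Then $\|A\|=\|B\|^2=t$, and the diagonal blocks of $R$ are zero.

Let $\theta_a=\pi a/t$, and let $U$ be the $n\times2s$ matrix whose $a$th block row is
$$\sqrt{2/t}\,\big(\cos\theta_a\,O_a^T,\ \sin\theta_a\,O_a^T\big).$$
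Since $\sum_a\cos2\theta_a=\sum_a\sin2\theta_a=0$, we have $U^TU=I$. Hence
$$\Pi=UU^T\quad\text{and}\quad Q=I-\Pi$$
are orthogonal projections. Every diagonal block of $\Pi$ equals $(2/t)I$. Since $t$ is odd,
$$|\cos(\theta_b-\theta_a)|\ge1/t\quad\text{and}\quad|\sin(\theta_b-\theta_a)|\ge1/t\qquad(a\ne b).\tag{2}$$
Finally, let $D$ be the $s\times s$ diagonal matrix whose first $\lfloor s/2\rfloor$ diagonal entries are 3 and whose other diagonal entries are 2.

The first lemma uses standard net and concentration arguments; see [15].

**Lemma 1** *There are absolute constants $C_1\ge1$ and $c_1>0$ with the following property. For each $\xi\in(0,1)$ and all sufficiently large $s$, the matrices $O_a$ can be selected so that:*

(a) *$\|R_{TT}\|\le C_1(|T|/n)^{1/3}$ for every nonempty index set $T$.*

(b) *Each row of $R$ has at most $\xi n$ cross entries of modulus less than $\xi/(2\sqrt n)$. Each row of $B^TDB$ has at most $\xi n$ off-diagonal entries of modulus less than $\xi/(2\sqrt n)$.*

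(c) *$\|Qx\|\ge c_1\|x\|$ whenever $x$ has at most $2n/3$ nonzero entries.*

*Proof* Let the $O_a$ be independent and uniformly distributed on the orthogonal group. We show that each property has probability tending to one as $s\to\infty$.

(a) Fix a unit vector $x$ with blocks $x_a$. Then $x^TRx=\sum_{a\ne b}(O_ax_a)^T(O_bx_b)$. Each term is distributed as $\|x_a\|\|x_b\|$ times a coordinate of a random unit vector in $R^s$. Such a coordinate exceeds $u$ in modulus with probability at most $2e^{-su^2/2}$. Since $\sum_{a\ne b}\|x_a\|\|x_b\|\le t$,
$$\Pr(|x^TRx|>tu)\le t^2e^{-su^2/2}.$$

For each $T$ with $|T|=k$, take a $1/4$-net of at most $9^k$ unit vectors supported on $T$. Then $\|R_{TT}\|$ is at most twice the maximum of $|x^TRx|$ on the net. These nets together have at most $(9en/k)^k$ points. Set $u=L(k/n)^{1/3}$, where $L\ge1$ is a constant such that
$$L^2v^{1/3}/(2t)\ge\log(9ev)+v^{1/3}\qquad\text{for all }v\ge1.$$
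Summing over the nets and over $k$ shows that (a), with $C_1=2tL$, fails with probability at most $nt^2\exp(-n^{1/3})$.

(b) Split the entries under consideration in a row into at most $t$ pieces, according to their blocks. Each piece has a rotation invariant distribution in $R^s$ or $R^{s-1}$. A piece in an off-diagonal block has length at least one.

A piece in a diagonal block of $B^TDB$ has squared length $\|Do\|^2-(o^TDo)^2=q(1-q)$. Here $o$ is the corresponding column of $B$, and $q$ is the sum of the squares of its first $\lfloor s/2\rfloor$ entries. This length is at least $1/3$, except with probability exponentially small in $s$.

Write the direction of a piece as $\phi/\|\phi\|$, with $\phi$ standard Gaussian. Except with exponentially small probability, $\|\phi\|\le3\sqrt s$, and then the $j$th entry of the piece has modulus at least $|\phi_j|/\sqrt n$. Now $\Pr(|\phi_j|<\xi/2)\le\xi/2$. By Hoeffding's inequality, more than $\xi s$ indices satisfy $|\phi_j|<\xi/2$ with probability at most $e^{-\xi^2s/2}$. Summing over the at most $2nt$ pieces proves (b).

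(c) Fix a unit vector $y=(y_1,y_2)\in R^{2s}$, and set $w=Uy$. Its blocks can be written as $w_a=\|w_a\|\phi_a/\|\phi_a\|$, with independent standard Gaussian vectors $\phi_a\in R^s$. The Gram matrix of $y_1,y_2$ has an eigenvalue of at least $1/2$, with an eigenvector $(\cos\theta,\sin\theta)$. Hence
$$\|w_a\|^2=\frac2t\|\cos\theta_a\,y_1+\sin\theta_a\,y_2\|^2\ge\frac1t\cos^2(\theta_a-\theta),$$
and the right side is at least $t^{-3}$ for all but at most one $a$.

Let $0<\eta<1$. Suppose that $\|\phi_a\|\le\sqrt{s/\eta}$ for all $a$, and that some $n/3$ or more coordinates of $w$ form a vector of norm at most $2\eta$. At least $32s$ of these coordinates lie outside the exceptional block. Thus some $32s$ Gaussian coordinates have a sum of squares of at most $4t^3\eta s$. A ball of squared radius $\ell$ in $R^k$ has Gaussian measure at most $(e\ell/k)^{k/2}$. The probability that $w$ has such a set of $n/3$ or more coordinates is therefore at most
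$$t\exp\big(-(\eta^{-1/2}-1)^2s/2\big)+2^{ts}(t^3\eta)^{16s}.$$

For a small absolute $\eta$, this bound tends to zero even after multiplication by $(3/\eta)^{2s}$, which bounds the size of an $\eta$-net of the unit sphere in $R^{2s}$. Passing from the net to the sphere, we find that any $n/3$ or more coordinates of any unit vector $Uy$ have norm at least $\eta$. If a unit vector $x$ has at most $2n/3$ nonzero entries, it follows that $\|\Pi x\|=\max_{\|y\|=1}x^TUy\le\sqrt{1-\eta^2}$. This gives (c) with $c_1=\eta$. □

Set $\gamma=1/(128(t+1)^2C_1^2)$. From now on, $\xi\in(0,1)$ is an absolute constant so small that
$$C_1\xi^{1/3}\le1,\qquad\sum_{k\ge0}(\xi2^{-k})^{1/4}\le1,\qquad2(2ev)^2e^{-\gamma v^{1/6}}\le\tfrac14\quad\text{for all }v\ge1/\xi.\tag{3}$$
We fix $s_0$ such that Lemma 1 applies and $\xi n\ge2$ whenever $s\ge s_0$. For such $s$ we use the matrices of Lemma 1.

The next lemma moves all small entries away from zero. A step of this kind, in which small values are pushed outward while the effect elsewhere is controlled, also occurs in the construction of flat Littlewood polynomials [4]. We need the following bound of Bandeira and van Handel [5, Theorem 3.1 and Corollary 3.2]. Let an $n\times n$ matrix $W'$ have independent random signs in fixed positions, at most $d$ in each row and column, and zeros elsewhere. Then, with an absolute constant $C$,
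$$\mathrm E\|W'\|\le C(\sqrt d+\sqrt{\log n}).\tag{4}$$

**Lemma 2** *Let $\Omega$ be a symmetric set of off-diagonal positions, let $Z$ be a symmetric or skew-symmetric $n\times n$ matrix, and let $\delta>0$. Suppose that each row has at most $\xi n$ positions in $\Omega$ with $|Z_{ij}|<2\delta$. Then there is an $s\times s$ matrix $Y$, of the same symmetry type as $Z$, such that*
$$\|Y\|\le C_2\delta\sqrt n\quad\text{and}\quad|(Z+B^TYB)_{ij}|\ge\delta\quad\text{for all }(i,j)\in\Omega,$$
*where $C_2$ is an absolute constant.*

*Proof* Set
$$d_k=\xi n2^{-k},\qquad\beta_k=(d_k/n)^{1/4},\qquad\delta_k=\delta\Big(2-\sum_{l<k}\beta_l\Big).$$
By (3), $\delta\le\delta_k\le2\delta$. Starting from $Z^0=Z$, we construct matrices $Z^k$ of the same symmetry type such that
$$S_k=\{(i,j)\in\Omega:\ |Z^k_{ij}|<\delta_k\}$$
has at most $d_k$ positions in each row. This holds for $k=0$. We stop when $d_k<1$, since $S_k$ is then empty.

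Suppose that $d_k\ge1$. Let $W$ have the symmetry type of $Z$ and vanish outside $S_k$, with independent random signs in the positions of $S_k$ above the diagonal. Set
$$Z^{k+1}=Z^k+4\delta AWA=Z^k+4\delta W+4\delta X,\qquad X=RWA+WR.$$
On all of $\Omega$, the entries of $Z^k+4\delta W$ have modulus at least $\delta_k$. Hence $(i,j)\in S_{k+1}$ implies $|X_{ij}|>\beta_k/4$.

Let $q=\lfloor d_k/2\rfloor+1$, so that $d_k/2<q\le d_k$. If row $i$ of $S_{k+1}$ has more than $d_{k+1}$ positions, then
$$e_i^TXy>\sqrt q\,\beta_k/4\tag{5}$$
for some vector $y$ with $q$ nonzero entries, each equal to $\pm q^{-1/2}$.

For fixed $i$ and $y$,
$$e_i^TXy=\sum_{(l,m)\in S_k}W_{lm}R_{il}(Ay)_m+\sum_{m:(i,m)\in S_k}W_{im}(Ry)_m.$$
By Lemma 1(a), a submatrix of $R$ with at most $d_k$ rows and at most $d_k$ columns has norm at most $\sigma_k=C_1(2d_k/n)^{1/3}$. The squares of the coefficients in the first sum therefore add up to at most $\sigma_k^2\|Ay\|^2\le t^2\sigma_k^2$. Those in the second sum add up to at most $\sigma_k^2$. After we combine $W_{lm}$ with $W_{ml}$, the coefficients of the independent signs have a sum of squares of at most
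$$2(t+1)^2\sigma_k^2\le4(t+1)^2C_1^2(d_k/n)^{2/3}.$$
By Hoeffding's inequality, (5) has probability at most $\exp(-\gamma q(n/d_k)^{1/6})$. The number of pairs $(i,y)$ is
$$n\binom nq2^q\le\binom nq^22^q\le\big(2(2en/d_k)^2\big)^q.$$
By (3), the required bound on $S_{k+1}$ thus fails with probability at most $1/4$.

Apply (4) to the upper triangular part of $W$. By Markov's inequality, $\|W\|\le4C(\sqrt{d_k}+\sqrt{\log n})$ with probability at least $1/2$. We select an outcome $W_k$ with both properties.

There are at most $1+\log_2n$ steps, and $d_k$ decreases geometrically. Hence $\sum_k\|W_k\|=O(\sqrt n)$. The matrix $Y=4\delta B(\sum_kW_k)B^T$ has the required norm, and $Z+B^TYB$ is the last $Z^k$. □

**Lemma 3** *There is an absolute constant $\tau>0$ such that, for $s\ge s_0$, two positive semidefinite matrices $G=G_1$ and $G=G_2$ satisfy*
$$QG=0,\qquad\|G\|\le2t,\qquad1\le G_{jj}\le4,\qquad|G_{ij}|\ge\tau/\sqrt n\ \text{ if }i\ne j\text{ and }G_{ij}\ne0.\tag{6}$$
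*The diagonal blocks of $G_1$ are identity matrices, and all its cross entries are nonzero. The matrix $G_2$ has no zero entry.*

*Proof* Set $\delta=\min\{\xi/(4t),1/C_2\}/\sqrt n$ and $\tau=\delta\sqrt n/t$. Below, the position $(i,j)$ lies in block $(a,b)$.

For $G_1$, let $\Omega$ be the set of cross positions. Define $Z_{ij}=\cot(\theta_b-\theta_a)R_{ij}$ on $\Omega$ and $Z_{ij}=0$ elsewhere. This matrix is skew-symmetric. By (2) and Lemma 1(b), Lemma 2 applies and gives a skew-symmetric $Y$ with $\|Y\|\le1$. Set
$$G_1=\frac t2\,U\begin{pmatrix}I&Y\\Y^T&I\end{pmatrix}U^T.$$
Then $0\preceq G_1\preceq tI$ and $QG_1=0$. Block $(a,b)$ of $G_1$ is
$$O_a^T\big(\cos(\theta_b-\theta_a)I+\sin(\theta_b-\theta_a)Y\big)O_b.$$
This is $I$ for $a=b$. For $a\ne b$ its entries are $\sin(\theta_b-\theta_a)(Z+B^TYB)_{ij}$, which have modulus at least $\delta/t$.

For $G_2$, let $\Omega$ contain all off-diagonal positions, and let $Z=B^TDB$. Lemma 2 gives a symmetric $Y$ with $\|Y\|\le1$, so that $I\preceq D+Y\preceq4I$. Set
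$$G_2=\frac t2\,U\begin{pmatrix}D+Y&0\\0&D+Y\end{pmatrix}U^T.$$
Its entries are $\cos(\theta_b-\theta_a)(B^T(D+Y)B)_{ij}$, and (6) follows with the help of (2). □

Given $\kappa\ge2$, we define the Hessians $H_1$ and $H_2$ from $G_1$ and $G_2$ by
$$H=G+\mu I,\qquad\mu=\frac{\|G\|}{\kappa-1}\le\frac{4t}\kappa.\tag{7}$$
Since $G$ is singular, both have condition number exactly $\kappa$. Further,
$$QHQ=\mu Q,\qquad\nu(H_1)=\tfrac{100}{101}n^2,\qquad\nu(H_2)=n(n-1).$$

## 4 The lower bounds for IHN

We first show that a useful pattern can discard only a small part of each column.

**Lemma 4** *There is an absolute constant $c_2>0$ with the following property. Let $H$ be $H_1$ or $H_2$, and let $M$ be a modified incomplete Hessian with $K=K(M)\le c_2\kappa$. Then each column of $H-M$ has at most $\xi n$ nonzero entries, and $\|QMQ\|\le8K\mu$.*

*Proof* Set $\beta=\sqrt{K\mu}\le\sqrt{4tc_2}$. We select $c_2$ so small that $\beta\le c_1/2$ and $(8\beta/c_1)^2\le\xi\tau^2/2$.

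For some $\lambda>0$ we have
$$\lambda H\preceq M\preceq K\lambda H.\tag{8}$$
Fix $j$. Since $h_{jj}\ge1$, (8) gives $\lambda\le m_{jj}$. Hence every unit vector $v$ in the range of $Q$ satisfies
$$v^TMv\le K\mu\,m_{jj}.\tag{9}$$
The Cauchy–Schwarz inequality $(v^TMe_j)^2\le(v^TMv)m_{jj}$ now yields $\|QMe_j\|\le\beta m_{jj}$.

Set $y=Me_j$ and $y'=Ge_j-y$. Then $Qy'=-Qy$. The supports of $y$ and $y'$ meet at most in $j$, so one of the two vectors has at most $(n+1)/2$ nonzero entries. If it were $y$, Lemma 1(c) would give $c_1m_{jj}\le c_1\|y\|\le\beta m_{jj}$, which is false. Thus it is $y'$, and
$$\|y'\|\le\beta m_{jj}/c_1\le m_{jj}/2.$$

As $y'_j=G_{jj}-m_{jj}$, we get $m_{jj}\le2G_{jj}\le8$. With (9), this proves the bound on $\|QMQ\|$. It also gives $\|y'\|^2\le\xi\tau^2/2$. Each discarded nonzero entry of column $j$ contributes at least $\tau^2/n$ to $\|y'\|^2$. Hence column $j$ of $H-M$ has at most $\xi n/2+1\le\xi n$ nonzero entries. □

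Positive definiteness of $M$ bounds $H-M$ only from above. The second part of the next lemma turns this one-sided bound into a bound on a norm. It uses the block inequality (11), which is the key to Ando and Lin's spectral bound on the chromatic number [2].

**Lemma 5** *If $x$ has at most $\xi n$ nonzero entries, then*
$$\|\Pi x\|\le\|x\|/5.\tag{10}$$
*If $N$ is symmetric and has at most $\xi n$ nonzero entries in each column, then:*

(a) *$\|QNQ\|_F\ge0.9\|N\|_F$.*

(b) *If, in addition, the diagonal blocks of $N$ are zero and $QNQ\preceq\omega Q$ with $\omega\ge0$, then $\|N\|_F\le37\omega\sqrt n$.*

*Proof* Let $x'$ and $x''$ have the blocks $\cos\theta_a\,x_a$ and $\sin\theta_a\,x_a$. By Lemma 1(a) and (3), $\|A_{TT}\|\le2$ on the support $T$ of $x$. Thus
$$\|\Pi x\|^2=\frac2t\big(\|Bx'\|^2+\|Bx''\|^2\big)\le\frac4t\|x\|^2,$$
which proves (10).

Applying (10) to the columns of $N$ gives $\|QN\Pi\|_F\le\|\Pi N\|_F\le\|N\|_F/5$. The three terms of
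$$N=QNQ+\Pi N+QN\Pi$$
are orthogonal in the Frobenius inner product. Hence $\|QNQ\|_F^2\ge\frac{23}{25}\|N\|_F^2$, and (a) follows.

For (b), let $\Delta(X)$ denote the block diagonal part of $X$. The matrix $\Gamma=\omega Q-QNQ$ is positive semidefinite. Write $\Gamma=L^TL$ with block columns $L=(L_1,\dots,L_t)$. Then
$$\|\Gamma\|_F=\Big\|\sum_aL_aL_a^T\Big\|_F\le\sum_a\|L_a^TL_a\|_F\le\sqrt t\,\|\Delta(\Gamma)\|_F.\tag{11}$$
Since $\Delta(N)=0$,
$$\Delta(\Gamma)=\omega\Delta(Q)+\Delta(\Pi N)+\Delta(\Pi NQ)^T.$$

Each block row of $\Pi$ has norm $\sqrt{2/t}$, because the diagonal blocks of this projection equal $(2/t)I$. Therefore $\|\Delta(X)\|_F\le\sqrt{2/t}\,\|X\|_F$ whenever $X=\Pi X$. We apply this to $\Pi N$ and $\Pi NQ$. With (11), we obtain
$$\|\Gamma\|_F\le\omega\sqrt{tn}+\frac{2\sqrt2}5\|N\|_F\le\omega\sqrt{tn}+0.6\|N\|_F.$$
On the other hand, (a) gives $\|\Gamma\|_F\ge0.9\|N\|_F-\omega\sqrt n$. Hence $0.3\|N\|_F\le(\sqrt{101}+1)\omega\sqrt n$, which proves (b). □

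**Theorem 1** *There is an absolute constant $c_3>0$ such that the following holds for $n=101s$, $s\ge s_0$ and $\kappa\ge2$. Every incomplete Hessian $M\ne H_1$ of $H_1$ satisfies*
$$K(M)\ge c_3\kappa\qquad\text{or}\qquad r(M)\ge c_3\kappa\sqrt{\varepsilon(M)+1/n}.$$

*Proof* We may assume that $K=K(M)\le c_2\kappa$. Set $H=H_1$ and $N=H-M$. The diagonal blocks of $N$ are zero, and by Lemma 4 each of its columns has at most $\xi n$ nonzero entries.

Since $m_{jj}=h_{jj}$, (8) implies $\lambda\ge1/K$. Thus $N\preceq(1-1/K)H\preceq2r(M)H$, and
$$QNQ\preceq\omega Q\qquad\text{with}\qquad\omega=2r(M)\mu\le8t\,r(M)/\kappa.\tag{12}$$
By (6), $\|N\|_F^2\ge\nu(N)\tau^2/n$. Lemma 5(b) therefore gives
$$\omega\ge\frac{\tau\sqrt{\nu(N)}}{37n}\ge\frac\tau{37}\sqrt{\varepsilon(M)/2}.\tag{13}$$

It remains to bound $\omega$ below by a constant multiple of $n^{-1/2}$. If $\nu(N)>\xi n$, this follows from the first inequality of (13).

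Otherwise, the set $T$ of nonzero rows of $N$ has at most $\xi n$ elements. Select a nonzero entry $N_{ij}$, and a sign such that $x=(e_i\pm e_j)/\sqrt2$ satisfies $x^TNx=|N_{ij}|$. By (10), $Q_{TT}\succeq\frac{24}{25}I$. Let $v$ be supported on $T$ with $v_T=Q_{TT}^{-1}x_T$, and set $u=Qv$. Then $u_T=x_T$ and $\|u\|^2=x_T^TQ_{TT}^{-1}x_T\le2$. Since $N$ vanishes outside $T\times T$,
$$\tau/\sqrt n\le x^TNx=u^TNu\le2\omega.$$
Combining this with (12) and (13) completes the proof. □

**Corollary 1** *Let $M\ne H_1$ be an incomplete Hessian of $H_1$, and suppose that*
$$\varepsilon(M)\ge(c_3\kappa)^{-2}\qquad\text{or}\qquad\kappa\ge\sqrt n/c_3.$$
*If $M$ is positive definite, then there is an initial point from which IHN with an exact line search needs at least $\frac12(c_3\kappa-1)\log(1/\eta)$ iterations to reduce the error in (1) by a factor $\eta\in(0,1)$.*

*Proof* Since $r(M)<1$, the second alternative of Theorem 1 is impossible. Thus $K(M)\ge c_3\kappa$. The claim follows from the equality case of (1) and from $\log(1/r(M))\le2/(K(M)-1)$. □

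For comparison, SD with an exact line search needs at most $\lceil\frac\kappa2\log(1/\eta)\rceil$ iterations from any initial point.

The next bound allows any change of the diagonal. It also holds for $H_2$, which has no zero entry.

**Theorem 2** *There is an absolute constant $c_4>0$ such that the following holds for $n=101s$, $s\ge s_0$ and $\kappa\ge2$. Every modified incomplete Hessian $M$ of $H_1$ or $H_2$ with $\varepsilon(M)>0$ satisfies*
$$K(M)\ge c_4\kappa\sqrt{\varepsilon(M)+1/n}.$$

*Proof* Since $\varepsilon(M)+1/n\le2$, we may assume that $K=K(M)\le c_2\kappa$. Set $N=H-M$. The matrix $QNQ=\mu Q-QMQ$ is a difference of positive semidefinite matrices, so Lemma 4 gives $\|QNQ\|\le8K\mu$. By Lemmas 4 and 5(a),
$$8K\mu\sqrt n\ge0.9\|N\|_F\ge0.9\,\tau\sqrt{\nu(N)/n}.$$
With (7), this proves the claim when $\nu(N)>\xi n$.

Now let $\nu(N)\le\xi n$, so that $\varepsilon(M)\le2/n$. After a permutation, $N$ is the direct sum of a diagonal matrix and a matrix of order at most $\xi n$. It thus has a unit eigenvector $x$ with at most $\xi n$ nonzero entries such that $|x^TNx|=\|N\|\ge\tau/\sqrt n$. By (10),
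$$8K\mu\ge|x^TQNQx|\ge\Big(1-\frac25-\frac1{25}\Big)\|N\|\ge\frac\tau{2\sqrt n},$$
and the claim follows again. □

## 5 The matching sparse patterns

We use the following theorem of Kyng, Luh and Song [11, Theorem 1.4]. Let $u_i$ be finitely many vectors, let $\chi_i$ be independent real random variables with finite support, and set
$$\sigma^2=\Big\|\sum_i\mathrm{Var}(\chi_i)(u_iu_i^T)^2\Big\|.$$
Then some outcome satisfies $\|\sum_i(\chi_i-\mathrm E\chi_i)u_iu_i^T\|\le4\sigma$.

For a matrix without zero entries, the next theorem also follows, up to constants, from the paving bounds of Ravichandran and Srivastava [14]. In general we must make sure that the discarded entries are nonzero, and we count them with an extra coordinate.

**Theorem 3** *Let $H$ be a symmetric positive definite $n\times n$ matrix with $\nu(H)\ge dn>0$, and let $0<\varepsilon\le1$. Then $H$ has an incomplete Hessian $M$ with*
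$$\varepsilon(M)\ge\varepsilon\qquad\text{and}\qquad\|H-M\|\le36\sqrt{\varepsilon+576/d}\ \|H\|.$$

*Proof* Assume that $\|H\|=1$, and let $F$ be the off-diagonal part of $H$. Both $H$ and its diagonal lie between $0$ and $I$, so $\|F\|\le1$. Set $p=2(\varepsilon+576/d)$. If $p>1$, the diagonal pattern suffices.

Let $p\le1$, and set $m=\nu(H)/2$ and $w=(mn)^{-1/4}$. Note that $pm\ge576n$. For each of the $m$ pairs $i<j$ with $h_{ij}\ne0$, define
$$u_{ij}=\begin{pmatrix}\sqrt{|h_{ij}|}\,\big(e_i+\mathrm{sign}(h_{ij})e_j\big)\\ w\end{pmatrix}\in R^{n+1}.$$
Let the independent variables $\chi_{ij}$ equal 1 with probability $p$ and 0 otherwise.

Consider the positive semidefinite matrix
$$\sum(u_{ij}u_{ij}^T)^2=\sum(2|h_{ij}|+w^2)u_{ij}u_{ij}^T.$$
The rows of $H$ have norm at most one, and $(e_i\pm e_j)(e_i\pm e_j)^T\preceq2e_ie_i^T+2e_je_j^T$. Its leading $n\times n$ block therefore has norm at most
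$$2\max_i\sum_{j\ne i}(2h_{ij}^2+w^2|h_{ij}|)\le4+2w^2\sqrt n\le6.$$
Its last diagonal entry is at most $2w^2\sqrt{mn/2}+mw^4\le3$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, so $\sigma^2\le9p$. We can thus select an outcome such that
$$E=\sum(\chi_{ij}-p)u_{ij}u_{ij}^T\quad\text{satisfies}\quad\|E\|\le12\sqrt p.$$

Discard $h_{ij}$ and $h_{ji}$ whenever $\chi_{ij}=1$. The last diagonal entry of $E$ gives
$$\Big|\sum\chi_{ij}-pm\Big|\le12\sqrt{pmn}\le pm/2.$$
Hence $\varepsilon(M)\ge p/2\ge\varepsilon$. The off-diagonal part of the leading block of $E$ is $H-M-pF$, and its norm is at most $2\|E\|$. Therefore $\|H-M\|\le24\sqrt p+p\le25\sqrt p$, which gives the stated bound. □

**Corollary 2** *Let $H$, $d$, $\varepsilon$ and $M$ be as in Theorem 3. Suppose that $H$ has condition number at most $\kappa$, and set $\zeta=36\kappa\sqrt{\varepsilon+576/d}$.*

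(a) *If $\zeta<1$, then $M$ is positive definite and $r(M)\le\zeta$. If $\zeta<1/2$, then also $\rho(M^{-1}H)<2$.*

(b) *For every value of $\zeta$, we have $K(M+\|H-M\|I)\le1+2\zeta$.*

(c) *There is an incomplete Hessian $M'$ with $\varepsilon(M')\ge1/2$, $K(M')\le\kappa$ and $\rho(M'^{-1}H)<2$.*

*Proof* Theorem 3 gives $\|H-M\|\le\zeta\lambda_{\min}(H)$. Hence
$$(1-\zeta)H\preceq M\preceq(1+\zeta)H\quad\text{and}\quad H\preceq M+\|H-M\|I\preceq(1+2\zeta)H,$$
which prove (a) and (b).

Part (c) is the classical two-block Jacobi estimate (compare [8]). For a diagonal matrix $J$ of signs, $M'=(H+JHJ)/2$ is an incomplete Hessian. With random signs, $\varepsilon(M')$ has mean $1/2$, so some $J$ gives $\varepsilon(M')\ge1/2$. From $H/\kappa\preceq JHJ\preceq\kappa H$ we get
$$\tfrac12(1+1/\kappa)H\preceq M'\preceq\tfrac12(1+\kappa)H,$$
and (c) follows. □

By (c), the spectral condition of [16] can always be met while half of the nonzero off-diagonal entries are discarded. Corollary 1 shows that the linear convergence obtained in this way may be no faster, up to a constant, than that of SD, whichever pattern is used.

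We now combine the bounds. Let $\mathcal H$ be the set of symmetric positive definite $n\times n$ matrices with condition number at most $\kappa$ and $\nu(H)\ge dn$. Define
$$K_*=\sup_{H\in\mathcal H}\ \inf_{M:\ \varepsilon(M)\ge\varepsilon}K(M),$$
where $M$ ranges over the incomplete Hessians of $H$. Define $K_*^{\rm mod}$ in the same way with modified incomplete Hessians.

**Theorem 4** *There are absolute constants $c,C>0$ with the following property. Let $n\ge C$, $\kappa\ge C$, $1\le d\le0.99n$ and $0<\varepsilon\le1/2$, and set $z=\kappa\sqrt{\varepsilon+1/d}$. Then*
$$\begin{aligned}1+cz&\le K_*\le1+Cz&&\text{if }z\le c,\\ c\kappa&\le K_*\le\kappa&&\text{if }z\ge C,\\ c(1+z)&\le K_*^{\rm mod}\le C(1+z)&&\text{for all }z.\end{aligned}$$

*Proof* The upper bounds follow from Corollary 2, since $\zeta\le864z$.

For the lower bounds we use $H_1$ of order $n_0=101s$. If $d\ge n/4$, take $s=\lfloor n/101\rfloor$. Otherwise take $s=\max\{s_0,\lceil d/50\rceil\}$. For large $n$ we have $s\ge s_0$, $n_0\le n$ and $n_0=O(d)$. Let $H$ be the direct sum of $\lfloor n/n_0\rfloor$ copies of $H_1$ and of $\mu I$ on the remaining indices.

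In the first case, $\nu(H)\ge\frac{100}{101}(n-100)^2\ge0.99n^2$ for large $n$. In the second case, at least half of the rows have $100s\ge2d$ nonzero off-diagonal entries. Thus $H\in\mathcal H$.

If $\varepsilon(M)\ge\varepsilon$, then at least a fraction $\varepsilon$ is discarded in one of the copies. Restricting $H$ and $M$ to this copy does not increase $K$. Since $n_0=O(d)$, Theorem 1 gives $K(M)\ge c_3\kappa$ or $r(M)\ge c'z$ for an incomplete Hessian $M$, where $c'>0$ is absolute.

If $z\le1$ and $\kappa\ge2/c_3$, either alternative gives $K(M)\ge1+\min\{1,c'\}z$, because $K(M)-1\ge r(M)$. If $z\ge1/c'$, only the first alternative is possible. The bound on $K_*^{\rm mod}$ follows in the same way from Theorem 2 and $K(M)\ge1$. □

These results have several limits. The constants have not been optimized and are far from practical, and the pattern of Theorem 3 is selected with knowledge of all of $H$. The lower bounds concern a fixed pattern and the quantity $K(M)$. They do not cover patterns that change during the iteration or the truncated IHN method of [16], and we do not claim that $H_1$ arises from the chemical database problem. Finally, Theorem 1 uses the zero entries of $H_1$, which make up less than one percent of the matrix. For Hessians without any zero entry, Theorems 2 and 3 still show that a bounded $K(M)$ allows a discarded fraction of order $\kappa^{-2}$, and no more, in the worst case when $\kappa$ is large but below a small multiple of $\sqrt n$. We do not know whether the jump to order $\kappa$ is equally abrupt in that class.
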